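# The oracle complexity of basin saddle points when the basin drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dixit, Upadrashta and Cloninger compute basin saddle points of $L$-smooth min-max problems that are $\mu$-strongly concave in $y$ and satisfy a Łojasiewicz inequality in $x$, with exponent $\beta\in(1,2]$, within distance $\delta$ of a set of local minimizers. They assume that this set moves by less than $\delta/4$ in total. We let it move continuously and arbitrarily far, and study the cost of following it.

Let $E$ be the basin depth guaranteed by the inequality and $\Delta$ the initial dual gap. Put $\kappa_x=L\delta^2/E$, $\kappa_y=L/\mu$ and $\kappa=\kappa_x+\kappa_y$. If $\kappa_x$, $\kappa_y$ and $\Delta/(E\log\kappa)$ exceed a constant depending on $\beta$, then every randomized method needs
$$\Omega\Big(\kappa_x\sqrt{(\Delta/E)\log\kappa}\Big)$$
queries when $x$ is high dimensional. This holds even if $y$ is scalar and each $f(\cdot,y)$ has exactly one critical point. If ascent steps stay in the domain, Riemannian ascent–descent with certified steps attains this bound, including the logarithm, for accuracies between $100\kappa\kappa_yE$ and $\Delta/5$, provided $y$ is scalar or $\Delta/E\ge(\kappa\kappa_y)^2\log^4(\kappa\Delta/E)$. Without the logarithm, the lower bound also holds for penalized distributionally robust optimization over scalar Gaussians.

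## 1 Introduction & motivation

In distributionally robust optimization (DRO), a model $x$ is trained against an adversary who chooses a distribution $y$. When the loss is nonconvex in $x$, the available guarantees are local. Dixit, Upadrashta and Cloninger [1] assume that the objective $f$ is strongly geodesically concave in $y$ and satisfies a Łojasiewicz inequality in a $\delta$-basin around a component $S(y)$ of local minimizers. Under further drift hypotheses, they show that ascent with multistep descent converges to a *basin saddle point*, that is, a saddle point of $f$ with $x$ restricted to the basin.

Their condition C3(c) keeps $S(y)$ within $\delta/4$ of its initial position. For DRO, this means that the nominal model already lies in the basin of the robust one. When basins are narrow, the condition allows very little change in the model. We ask how far their result extends when the basin really moves.

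Write $p=\beta/(\beta-1)$. The Hölder estimate in [1] permits steps in $y$ of length about $\delta^{p-1}$. After each step, about $\delta^{2-p}$ descent steps restore the position in the basin. This suggests a cost of $\delta^{-(2p-3)}$ per unit distance. The lower bounds for minimization [4, 5] account for only one basin, at cost $\delta^{2-p}$. In the regimes specified below, the optimal exponent is $3p/2-2$.

### 1.1 Our contributions

- **A lower bound (Theorem 2).** For large $\kappa_x$, $\kappa_y$ and $\Delta/(E\log\kappa)$, randomized methods need $\Omega(\kappa_x\sqrt{(\Delta/E)\log\kappa})$ queries in high dimension, even with access to derivatives of all orders. The hard instances have no spurious critical points.
- **A matching method (Theorem 1, Corollary 3).** Two gradient tests certify that a long ascent step keeps the iterate in the basin. If ascent steps stay in the domain, the resulting method is optimal up to constants in the ranges given in the abstract. In those ranges, the conditioning in $y$ enters only through $\sqrt{\log\kappa}$.
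- **Gaussian DRO (Theorems 4 and 5).** The lower bound, without the logarithm, holds for losses quadratic in a scalar datum. We also address the question in [1] of whether population minimizers drift Lipschitz continuously. Under the conditions of [1] the drift has finite $p/2$-variation along geodesics. For $\beta<2$ this exponent is sharp, and the drift can be nowhere Lipschitz.

**Relation to existing frameworks.** Multistep descent–ascent under the Polyak–Łojasiewicz (PŁ) condition is analyzed in [2]. Under a global two-sided PŁ condition, the cost is logarithmic in the initial gap [3]. Yue, Fang and Lin [4] showed that PŁ minimization cannot be accelerated. Masiha, Kiyavash and Thiran [5] extended this to $\beta<2$, and their bound at accuracy $E$ is of order $\kappa_x$. Theorem 2 exceeds it by the factor $\sqrt{(\Delta/E)\log\kappa}$. Pan and Li [6] prove a lower bound for stationary points of nonconvex–PŁ problems. Lu and Wang [7] and Gargiani et al. [8] prove upper bounds under local Łojasiewicz or PŁ conditions. We know of no earlier tight query bound for following a local basin.

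The closest work on the geometric side is by Giesen, Mueller, Laue and Swiercy [9]. They show that concavely parameterized solution paths have $\varepsilon$-approximations with $O(\varepsilon^{-1/2})$ pieces, and that this is tight. Our count of basins adapts their square-root estimate. We must also pay for every gradient, without access to global minimizers. Measuring a path in a Hessian metric is familiar from interior-point theory [10]. Our hard function starts from the chain of Carmon, Duchi, Hinder and Sidford [11], used for PŁ functions in [4], and is hidden by a random frame as in [11, 12]. The moving front, the saturation that enforces the inequality on a full Euclidean ball, and the coupling that produces the logarithm are specific to this problem.

### 1.2 Notations

We write $\mathrm{dist}_H$ for Hausdorff distance and $\nabla_y$ for the Riemannian gradient. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. A subscript $\beta$ allows dependence on $\beta$. Note that $p\ge2$.

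## 2 Min-max problems with a drifting basin

### 2.1 Problem formulation

Let $X\subseteq\mathbb R^d$ be closed and convex. Let $Y$ be either a Euclidean space or a compact, geodesically convex subset of a Riemannian manifold that is the closure of its interior. We impose the following conditions.

**D1.** The function $f$ is $\mathcal C^2$ near $X\times Y$. On $X\times Y$, the operators $\nabla_x^2f$, $\nabla_x\nabla_yf$ and $\mathrm{Hess}_yf$ have norm at most $L$, and $\mathrm{Hess}_yf\preceq-\mu I$.

**D2.** There are nonempty compact sets $S(y)$, Hausdorff continuous in $y$, whose closed $\delta$-neighborhoods $N(y)$ lie in $X$. The function $f(\cdot,y)$ has a constant value $g(y)$ on $S(y)$. With $\psi=f-g$,
$$\|\nabla_xf(x,y)\|^\beta\ge C_\beta\,\psi(x,y)\ge p^{-p}C_\beta^{\,p}\,\mathrm{dist}(x,S(y))^p\qquad(x\in N(y)).$$

**D3.** We have $\exp_y(h\nabla_yf(x,y))\in Y$ for all $(x,y)\in X\times Y$ and $0\le h\le1/L$.

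The inequality in **D2** is C3(b) of [1], and continuity replaces their C3(c). Condition **D3** is the invariance of the domain also used in [1]; it is automatic on a Euclidean space. We impose no bound on curvature or on first derivatives.

Define
$$E=p^{-p}C_\beta^{\,p-1}\delta^p,\qquad G=\frac E\delta,\qquad\kappa_x=\frac{L\delta^2}E,\qquad\kappa_y=\frac L\mu,\qquad\kappa=\kappa_x+\kappa_y .$$
The inequality in **D2** is equivalent to
$$\psi\ge E\,\big(\mathrm{dist}(x,S(y))/\delta\big)^p,\qquad\|\nabla_xf\|\ge pG\,(\psi/E)^{1/\beta}.\tag{1}$$
At a point at distance $\delta$ from $S(y)$ we have $E\le\psi\le L\delta^2/2$, so $\kappa_x\ge2$.

By Lemma 1 below, $g$ has a unique maximizer $y^*$. Each $x^*\in S(y^*)$ satisfies the basin saddle inequalities
$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)\qquad(x\in N(y^*),\ y\in Y).$$

**Definition 1.** A pair $(x,y)$ is *safe* if $x\in N(y)$ and $\psi(x,y)<E$. It is an *$\varepsilon$-solution* if it is safe and both $g(y^*)-g(y)$ and the duality gap $V(x,y)=\max_{y'}f(x,y')-g(y)$ are at most $\varepsilon$.

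A method is given the constants, the domain, and a safe pair $(x_0,y_0)$ with $g(y^*)-g(y_0)\le\Delta$, where $\Delta\ge E$. A query returns $f$ and its gradient at a point of $X\times Y$.

### 2.2 Technical results on the drift

For a nonconstant geodesic $\gamma:[0,1]\to Y$, put $F(x,t)=f(x,\gamma(t))$ and $\varphi(t)=g(\gamma(t))$. We write $(x,t)$ for the pair $(x,\gamma(t))$.

**Lemma 1.** *Assume **D1–D2**.*

*(a) The function $g$ is $\mathcal C^1$ and $\mu$-strongly geodesically concave, and $\nabla g(y)=\nabla_yf(\bar x,y)$ for every $\bar x\in S(y)$. Hence $\|\nabla_yf-\nabla g\|\le L\delta$ at safe pairs.*

*(b) If a continuous path starts safe and does not remain safe, it has a first unsafe point. At that point $\psi=E$ and $\|\nabla_xf\|\ge pG$.*

*(c) If $(x,t)$ is safe, then $\varphi(t')\le\varphi(t)+E+\partial_tF(x,t)(t'-t)$ for all $t'\in[0,1]$.*

Define the *action* of an interval by $B[s,t]=(t-s)(\varphi'(s)-\varphi'(t))$.

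**Lemma 2.** *Assume **D1–D2**. For every partition $0=t_0<\dots<t_k=1$,*
$$\sum_i\min\Big\{1,\frac{\mathrm{dist}_H(S(\gamma(t_{i-1})),S(\gamma(t_i)))}\delta\Big\}^{p/2}\le\sqrt{\frac{B[0,1]}E}.$$
*Moreover, $\mathrm{dist}_H(S(\gamma(0)),S(\gamma(1)))\le\delta\big(1+\sqrt{B[0,1]/E}\big)$.*

Both lemmas are proved in Appendix A.

### 2.3 Riemannian ascent with certified steps

Put $\omega=G^2/L=E/\kappa_x$.

**Algorithm 1: $\mathrm{Cross}(a,b)$.** The current pair is $(x,a)$.

1. While $\|\nabla_xF(x,a)\|>G/4$, set $x\leftarrow x-\nabla_xF(x,a)/L$.
2. If $\|\nabla_xF(x,b)\|\le G/2$ and $(b-a)(\partial_tF(x,a)-\partial_tF(x,b))\le\omega/4$, move to $(x,b)$ and return.
3. Otherwise *split*: run $\mathrm{Cross}(a,\frac{a+b}2)$ and then $\mathrm{Cross}(\frac{a+b}2,b)$.

**Lemma 3.** *Assume **D1–D2**. Let $\gamma$ have length $\ell$, and let $(x,0)$ be safe. Then $\mathrm{Cross}(0,1)$ terminates and the current pair is always safe. For each $s\in[0,1]$, the number of queries made while the current parameter is at most $s$ is*
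$$O\Big(\kappa_x\sqrt{B[0,s]/E}+\kappa_x\log(2+L\ell/G)\Big).$$

The proof is in Appendix B.

**Algorithm 2.** Set $h=1/(100L\kappa)$. For $k=0,1,\dots$, compute $v_k=\nabla_yf(x_k,y_k)$. If $h\|v_k\|^2\le E$, stop. Otherwise run $\mathrm{Cross}(0,1)$ along $\gamma(t)=\exp_{y_k}(thv_k)$ to obtain $(x_{k+1},y_{k+1})$.

### 2.4 Main theorems

Put $\varepsilon_0=100\kappa\kappa_yE$ and $\Lambda=\log(\kappa\Delta/E)$.

**Theorem 1 (upper bound).** *Assume **D1–D3**.*

*(a) Algorithm 2 returns an $\varepsilon_0$-solution after*
$$O\Big(\kappa_x\sqrt{(\Delta/E)\log\kappa}+\kappa_x\kappa_y\kappa\Lambda^2\Big)\ \text{queries.}$$

*(b) If $Y$ is an interval, a variant does so after $O(\kappa_x\sqrt{(\Delta/E)\Lambda}+\kappa_x\Lambda^2)$ queries.*

*(c) For $\varepsilon<\varepsilon_0$, a further $(\kappa\varepsilon_0/\varepsilon)^{O_\beta(1)}$ queries, independent of $\Delta$, give an $\varepsilon$-solution.*

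**Theorem 2 (lower bound).** *For each $\beta\in(1,2]$ there is $K_\beta$ with the following property. Let $L,\mu,\delta,C_\beta,\Delta$ satisfy $\kappa_x,\kappa_y\ge K_\beta$ and $\Delta\ge K_\beta E\log\kappa$, and let $d$ be sufficiently large. Consider a randomized method making at most*
$$K_\beta^{-1}\,\kappa_x\sqrt{(\Delta/E)\log\kappa}$$
*queries, each of which may return all derivatives. Then there is a $\mathcal C^\infty$ instance satisfying **D1–D3** such that:*

- *$Y$ is an interval and $x_0\in S(y_0)$;*
- *each $f(\cdot,y)$ has exactly one critical point, which is its global minimizer;*
- *with probability at least $3/4$, the output satisfies $\psi(x,y)\ge E$ or $g(y^*)-g(y)>\Delta/5$.*

*In the last event the output is not a $\Delta/5$-solution, and $V(x,y)\ge E$.*

**Corollary 3.** *Let $\kappa_x,\kappa_y\ge K_\beta$ and $\varepsilon_0\le\varepsilon\le\Delta/5$. Suppose that $Y$ is restricted to intervals, or that $\Delta/E\ge(\kappa\kappa_y)^2\Lambda^4$. Then the optimal number of queries for finding an $\varepsilon$-solution with probability $1/2$, in the worst case over all dimensions and all instances satisfying **D1–D3**, is*
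$$\Theta_\beta\Big(\kappa_x\sqrt{(\Delta/E)\log\kappa}\Big).$$

The proofs are in Appendix C.

**Remark 1 (Narrow basins).** Fix $L,\mu,C_\beta,\Delta$ and $\varepsilon\le\Delta/5$, with $\kappa_y\ge K_\beta$, and let $\delta\to0$. Then $\varepsilon_0\to0$. For $\beta=2$, provided $\kappa_x=4L/C_2\ge K_2$, the complexity is
$$\Theta\Big(\frac L{C_2^{3/2}}\cdot\frac{\sqrt{\Delta\log\kappa}}\delta\Big).$$
For $\beta<2$ it has order $\delta^{-(3p/2-2)}\sqrt{\log(1/\delta)}$, provided $\beta>4/3$ or $y$ is scalar. In the remaining case we prove this order only as a lower bound.

## 3 Special case: DRO over Gaussian measures

With the $W_2$ metric, the Gaussians $\mathcal N(y,\sigma^2)$ form a Euclidean half-plane with coordinates $(y,\sigma)$. The penalized objective of [1], with reference measure $\mathcal N(0,1)$ and penalty weight $\nu$, is
$$\mathbb E_{z\sim\mathcal N(y,\sigma^2)}[\ell(x;z)]-\nu\big(y^2+(\sigma-1)^2\big).\tag{2}$$

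**Theorem 4.** *Let $\kappa_x$ and $\Delta/E$ be any numbers exceeding a constant that depends only on $\beta$. On problems of the form (2) that satisfy **D1–D3** with these values and $\kappa_y=O(1)$, finding a $\Delta/5$-solution with probability $1/2$ takes $\Omega_\beta(\kappa_x\sqrt{\Delta/E})$ queries in sufficiently high dimension. The loss can be taken nonnegative, smooth and quadratic in $z$, and the start can be the reference measure and its risk minimizer.*

Under C3(c) of [1], the truncation in Lemma 2 is inactive. Thus $S(\gamma(t))$ has finite $p/2$-variation, whereas the Hölder estimate of [1] gives only finite $(p-1)$-variation. The next result shows that $p/2$ cannot be lowered.

**Theorem 5.** *Let $\beta<2$. Let $\Gamma:\mathbb R\to\mathbb R^k$ be bounded, with $\|\Gamma(t)-\Gamma(s)\|=o(|t-s|^{2/p})$ uniformly as $|t-s|\to0$. There is a nonnegative $\mathcal C^2$ loss, coercive in $x\in\mathbb R^{k+1}$ and quadratic in $z$, whose risk under $\mathcal N(y,\sigma^2)$ has the unique critical point $(\Gamma(y),y)$ and satisfies **D2**. For large $\nu$ and a small ball of measures, (2) satisfies C1–C4 of [1], with $x$ ranging over a fixed large ball.*

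Both theorems are proved in Appendix D.

**Remark 2.** A Weierstrass function with Hölder exponent $\alpha\in(2/p,1)$ gives drift that is nowhere Lipschitz and has infinite $q$-variation for every $q<1/\alpha$. For $\beta<4/3$ the Hilbert curve is admissible. Two coordinates of the unique population minimizer then fill a square as the mean crosses an interval.

## 4 Conclusion & future work

The bounded-drift hypothesis of [1] can be removed, at a cost that grows as the square root of the initial dual gap. In the ranges of Corollary 3, the basin must be followed for $\sqrt{(\Delta/E)\log\kappa}$ stages in the worst case, and each stage costs $\kappa_x$ queries.

We have not determined the complexity for multidimensional $y$ when $\Delta/E$ is small compared with $(\kappa\kappa_y)^2\Lambda^4$. This includes the limit $\delta\to0$ for $\beta\le4/3$. We also make no optimality claim for the refinement in Theorem 1(c), or for fixed dimension $d$.

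## A Proofs for section 2.2

### A.1 Proof of Lemma 1

(a) This is a Danskin-type argument, as in [2, 7]. Let $\bar x\in S(y)$, so that $\nabla_xf(\bar x,y)=0$. For $y'$ near $y$ we have $\bar x\in N(y')$, and
$$0\le f(\bar x,y')-g(y')\le(L\,d(y,y'))^\beta/C_\beta .$$
Since $\beta>1$, this gives the gradient formula. Hausdorff continuity gives continuity of $\nabla g$, and extends the formula to the boundary of $Y$.

Thus $f(\bar x,\cdot)$ touches $g$ from above near $y$. Along a unit-speed geodesic, the function $g+\mu t^2/2$ therefore lies locally below each of its tangent lines. Such a function is concave.

(b) By (1), the safe set is $\{\mathrm{dist}(x,S(y))<\delta,\ \psi<E\}$, which is open. At the first unsafe point we have $x\in N(y)$ and $\psi\le E$, so $\psi=E$. Now apply (1).

(c) Put $q(t')=F(x,t)+\partial_tF(x,t)(t'-t)-\varphi(t')$. This function is convex, satisfies $q(t)<E$, and dominates $\psi(x,t')$. It suffices to prove $q\ge0$.

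Move $t'$ away from $t$ in either direction. While $(x,t')$ is safe, $q\ge\psi\ge0$. At the first unsafe point, $q\ge E>q(t)$. By convexity, $q\ge E$ beyond that point. ∎

### A.2 Proof of Lemma 2

Suppose $B[s,t]\le E$, and take $x\in S(\gamma(s))$. For $r\in[s,t]$, concavity of $F(x,\cdot)$ and strict concavity of $\varphi$ give
$$\psi(x,r)\le\varphi(s)+\varphi'(s)(r-s)-\varphi(r)<B[s,t].$$
By Lemma 1(b), $(x,t)$ is safe. By (1), $\mathrm{dist}(x,S(\gamma(t)))\le\delta(B[s,t]/E)^{1/p}$. The same argument applies with $s$ and $t$ exchanged.

Hence the $i$th summand is at most $\sqrt{B[t_{i-1},t_i]/E}$, whether or not this action is at most $E$. Cauchy–Schwarz gives $\sum_i\sqrt{B[t_{i-1},t_i]}\le\sqrt{B[0,1]}$.

For the second claim, cut $[0,1]$ into consecutive pieces of action exactly $E$ and one remainder of smaller action. There are at most $\sqrt{B[0,1]/E}$ full pieces, and each piece moves the set by at most $\delta$. ∎

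## B Proofs for section 2.3

### B.1 Proof of Lemma 3

**Safety.** The value of $f$ decreases along each descent step, so the pair stays safe by Lemma 1(b). Each such step lowers $\psi$ by at least $\omega/32$.

After line 1, (1) gives $\psi(x,a)\le(4p)^{-\beta}E\le E/8$. Put $r=G/(8L)$. Smoothness, the bound $\omega\le E/2$, and Lemma 1(b) show that
$$(x',a)\text{ is safe and }\psi(x',a)<E/4\qquad\text{whenever }\|x'-x\|\le r.\tag{3}$$

Suppose the tests in line 2 pass, and let $t=(1-\theta)a+\theta b$ with $\theta\in[0,1]$. Concavity and the second test give
$$F(x+z,t)\ge(1-\theta)F(x+z,a)+\theta F(x+z,b),$$
$$F(x,t)\le(1-\theta)F(x,a)+\theta F(x,b)+\omega/16.$$
Subtract these inequalities and apply $L$-smoothness, for all $\|z\|=r$. This yields
$$\|\nabla_xF(x,t)-(1-\theta)\nabla_xF(x,a)-\theta\nabla_xF(x,b)\|\le\frac{\omega/16+Lr^2}r=\frac{5G}8.$$
So $\|\nabla_xF(x,t)\|\le9G/8<pG$ on $[a,b]$, and the move is safe by Lemma 1(b).

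Both tests pass when $(b-a)\ell\le G/(4L)$, by **D1**. Hence the recursion terminates and has depth $O(\Lambda_0)$, where $\Lambda_0=\log(2+L\ell/G)$.

**A sufficient condition for acceptance.** Let $I=[a,b]$. Suppose the slopes $\partial_tF(x',t)$ of all safe pairs with $t\in I$ lie in an interval of length $Z$, where $|I|Z\le\omega/64$. We claim that both tests pass.

These slopes include $\varphi'(t)$, so $|\partial_t\psi|\le Z$ at safe pairs. By (3) and Lemma 1(b), $(x',t)$ is safe for all $t\in I$ and $\|x'-x\|\le r$. In particular, the second test passes.

The function $q(x')=F(x',b)-F(x',a)$ is $2L$-smooth and varies by at most $|I|Z$ on this ball. Therefore
$$\|\nabla q(x)\|\le|I|Z/r+Lr\le G/4,$$
and the first test passes too.

**Bounding the slopes.** The case $s=0$ is immediate, so let $s>0$. Write $B=B[0,s]$ and $\tau=s\min\{1,\sqrt{E/B}\}$. Extend $\varphi'$ from $[0,s]$ to $\mathbb R$ by constants, and put
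$$e(t)=\min\Big\{L\delta\ell,\ \frac E{\min\{\tau,t,s-t\}}\Big\}.$$
Apply Lemma 1(a), and Lemma 1(c) with $t'=t\pm\min\{\tau,t,s-t\}$. At every safe pair with $0<t<s$ we obtain
$$\varphi'(t+\tau)-e(t)\le\partial_tF(x',t)\le\varphi'(t-\tau)+e(t).\tag{4}$$

Define $Z(t)=\varphi'(t-2\tau)-\varphi'(t+2\tau)+4e(t)$. The integral of the first difference over $[0,s]$ is at most $4\tau B/s$. Also $\int_0^se\le Es/\tau+O(E\Lambda_0)$. Thus
$$\int_0^sZ(t)\,dt\lesssim\sqrt{EB}+E\Lambda_0.\tag{5}$$

**Counting descent steps.** By (4), accepted moves inside $[0,s]$ raise $\psi$ by at most $\int_0^sZ$ in total. Since $\psi$ starts below $E$ and stays nonnegative, there are at most $32(E+\int_0^sZ)/\omega$ descent steps.

**Counting splits.** Call a dyadic interval $I\subset[0,s]$ *regular* if $|I|\le\tau$ and its distances from $0$ and $s$ are at least $|I|$. Then $e(t')\le2e(t)$ for all $t,t'\in I$. By (4), the safe slopes over $I$ lie in an interval of length $Z(t)$, for every $t\in I$.

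A regular interval that is split therefore satisfies $|I|>\omega/(64Z(t))$ for every $t\in I$. Summing a geometric series, the number of such intervals is
$$\int_0^s\sum_{I\ni t}\frac{dt}{|I|}\le\frac{128}\omega\int_0^sZ(t)\,dt.$$
Every other split interval that meets $[0,s]$ is longer than $\tau$, or is one of at most three per level near $0$ or $s$. There are $O(s/\tau+\Lambda_0)$ of these.

Each call uses $O(1)$ queries apart from its descent steps. The claim now follows from (5) and $\omega=E/\kappa_x$. ∎

## C Proofs for section 2.4

### C.1 Proof of Theorem 1

**(a)** Let $K$ be the stopping index, and put $\lambda=\mu h=1/(100\kappa\kappa_y)$. Define
$$u_k=\nabla g(y_k),\quad a_k=h\|v_k\|^2,\quad b_k=h\|u_k\|^2,\quad\Delta_k=g(y^*)-g(y_k).$$
Lemma 1(a) and the choice of $h$ give
$$\sqrt h\,\|u_k-v_k\|\le\sqrt h\,L\delta\le\sqrt E/10,\qquad Lh\le\sqrt\lambda/10.\tag{6}$$

Fix $k<K$, so that $a_k>E$. Let $z_k$ be $u_k$ minus the parallel transport of $u_{k+1}$ back along the $k$th geodesic. The action of this geodesic is $B_k=h\langle v_k,z_k\rangle$. Lemmas 1(a) and 2 give
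$$\|z_k\|\le L\delta\big(1+\sqrt{B_k/E}\big)+Lh\|v_k\|,$$
and hence
$$\sqrt h\,\|z_k\|\le\tfrac1{10}\big(\sqrt E+\sqrt{B_k}+\sqrt{\lambda a_k}\big).\tag{7}$$

*Ascent.* By (7), $B_k\le\frac1{10}(2a_k+\sqrt{a_kB_k})$, so $B_k\le0.3a_k$. By concavity and (6),
$$\Delta_k-\Delta_{k+1}\ge h\langle v_k,u_k\rangle-B_k\ge a_k/2.\tag{8}$$
Also $b_k\le2a_k$, and strong concavity gives $\Delta_k\le b_k/(2\lambda)$. Thus $\Delta_{k+1}\le(1-\lambda/2)\Delta_k$. Since $E<a_k\le2\Delta_k$, we obtain $K\lesssim\Lambda/\lambda$.

At the final pair,
$$V\le\frac{\|v_K\|^2}{2\mu}+E\le\frac E\lambda,\qquad\Delta_K\le\frac{b_K}{2\lambda}\le\frac E\lambda.$$
As $E/\lambda=\varepsilon_0$, the output is an $\varepsilon_0$-solution.

*Total action.* Expanding the square gives
$$b_k-b_{k+1}=2B_k+2h\langle u_k-v_k,z_k\rangle-h\|z_k\|^2\ge2B_k-E/100-2h\|z_k\|^2.$$
By (7), $h\|z_k\|^2\le\frac3{100}(E+B_k+\lambda a_k)$. Therefore
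$$B_k\le b_k-b_{k+1}+E+\lambda a_k.$$

Multiply by $m_k=(k+1)(1+\lambda k)$ and sum by parts. We have $m_k-m_{k-1}=1+2\lambda k$ and $\lambda m_k\le(1+\lambda k)^2$, so
$$\sum_{k<K}m_kB_k\le5\sum_{k<K}(1+\lambda k)^2a_k+EKm_K\lesssim\Delta+E\Lambda^3/\lambda^2 .$$
The last step uses (8), a second summation by parts, and $\Delta_k\le(1-\lambda/2)^k\Delta$.

Since $\sum_k1/m_k\lesssim\log(1/\lambda)\lesssim\log\kappa$, Cauchy–Schwarz gives
$$\sum_{k<K}\sqrt{B_k/E}\lesssim\sqrt{(\Delta/E)\log\kappa}+\Lambda^2/\lambda.$$
Each geodesic has length $\sqrt{ha_k}\le\sqrt{2\Delta/L}$, so the logarithm in Lemma 3 is $O(\Lambda)$. Summing that lemma over $k$ proves (a).

**(b)** Let $v$ denote $\partial_yf$ at the current pair. If initially $|v|\le2L\delta$, stop. Otherwise, by symmetry, assume $v>2L\delta$. Run Algorithm 1 on consecutive segments to the right, of lengths $\ell_j=2^jG/(4L)$, truncated at the end of $Y$. Stop as soon as $v\le2L\delta$.

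An accepted move of length $\ell'$ changes $v$ by at most $\min\{L\ell',\omega/(4\ell')\}\le G/2<L\delta$. By Lemma 1(a), $g'>0$ at every visited point. Thus the method never passes $y^*$, and **D3** excludes reaching the right endpoint of $Y$.

When the method stops, $|v|\le2L\delta$ and $|g'|\le3L\delta$. Both gaps are then at most $5\kappa_x\kappa_yE\le\varepsilon_0$.

Since $y^*-y_0\le\sqrt{2\Delta/\mu}$, there are $O(\Lambda)$ segments. The first is accepted without splitting and costs $O(\kappa_x)$. For $j\ge1$, let $y_j$ be the start of segment $j$. The traversed part of that segment has action
$$B_j\le\ell_jg'(y_j)\le2\big(g(y_j)-g(y_{j-1})\big).$$
Hence $\sum_{j\ge1}B_j\le2\Delta$. Lemma 3 and Cauchy–Schwarz give (b).

**(c)** Condition **D2** also holds with radius $s\delta$, where $s=\sqrt{\varepsilon/\varepsilon_0}$. The new constants are $E'=s^pE$, $G'=s^{p-1}G$, $\kappa_x'=s^{2-p}\kappa_x$ and $\varepsilon_0'\le s^2\varepsilon_0=\varepsilon$.

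Starting from the $\varepsilon_0$-solution, descend in $x$ until $\|\nabla_xf\|\le G'$. This takes at most $2\kappa_xs^{2-2p}$ steps, and by (1) the resulting pair is safe for the new radius. Now apply (a) with initial gap $\varepsilon_0$. ∎

### C.2 Proof of Theorem 2

Fix a real number $T\ge1$ and an integer $n\ge40T$. Write $x=(\xi,w,t)$, where $\xi\in\mathbb R^{d-2}$, $|w|\le T$ and $t\in\mathbb R$. Let $e_1,\dots,e_n$ be orthonormal, and put $\xi_j=\langle e_j,\xi\rangle$ and $\xi_0=1$.

**Step 1: a chain with a moving front.** Choose a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Choose a smooth function $\Phi$ with $0\le\Phi'\le1$ that equals $u+2$ on $[-1,2]$ and is locally constant outside $[-2,3]$. Then $0\le\Phi\le5$.

Set $\alpha_j=\theta(t-j+1)$ and $\xi^*(t)=\sum_j\alpha_je_j$. Define
$$H(\xi,t)=\tfrac12\|\xi\|^2-\sum_{j=1}^n\alpha_j\theta(\xi_{j-1})\Phi(\xi_j)+\sum_{j=1}^n\big(\tfrac12\alpha_j^2+2\alpha_j\big).$$
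At each $t$, at most one $\alpha_j$ is locally nonconstant. The Hessian of the first sum in $(\xi_1,\dots,\xi_n)$ is tridiagonal with bounded entries. Hence $\|\nabla^2H\|\lesssim1$ and $|\partial_tH|\lesssim1$, and $\xi^*$ is $O(1)$-Lipschitz.

For $\alpha\in[0,1]$, let $U_\alpha(u)=\frac12u^2-\alpha\Phi(u)+\frac12\alpha^2+2\alpha$. Then $U_\alpha(\alpha)=0$ and $U_\alpha'(u)/(u-\alpha)\in[\frac12,2]$. Writing $\xi_\perp$ for the component orthogonal to the frame, we have
$$H=\tfrac12\|\xi_\perp\|^2+\sum_jU_{\alpha_j}(\xi_j)+\sum_j\alpha_j(1-\theta(\xi_{j-1}))\Phi(\xi_j).\tag{9}$$
We claim that
$$H\ge\tfrac14\|\xi-\xi^*(t)\|^2,\qquad\|\nabla_\xi H\|^2\ge\tfrac14\min\{1,H\},\qquad|\partial_tH|\lesssim\|\nabla_\xi H\|.\tag{10}$$

The first inequality follows from (9). For the second, suppose that some $j$ has $\alpha_j=1$ and $\xi_j\le\frac12$, and take the first such $j$. Then $\theta(\xi_{j-1})=1$, so
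$$\partial_{\xi_j}H\le\xi_j-\Phi'(\xi_j)\le-\tfrac12.$$
If there is no such $j$, the last sum in (9) vanishes for all nearby $\xi$, because $\alpha_j>0$ forces $j=1$ or $\alpha_{j-1}=1$. The inequality then follows from $U_\alpha'^2\ge U_\alpha/4$.

Finally, a nonnegative function with bounded Hessian satisfies $\|\nabla H\|^2\lesssim H$. Thus $|\partial_tH|\lesssim\min\{1,\sqrt H\}$, which gives the third inequality. Note also that $H(\xi^*(t),t)=0$.

**Step 2: saturation.** A Euclidean ball of radius $T$ can contain points with $H\gg T$ and gradient of order one. We remove this obstruction without creating critical points. Let $\chi(b)=\theta(b/4)$. For $|a|\le1$ and $b\ge0$, put
$$W(a,b)=(1-\chi(b))(b+a^2)+\chi(b)(5+a),\qquad\mathcal F(x)=T\,W(w/T,H/T).$$
Then $0\le W\le6$. Also $W=b+a^2$ for $b\le1$, $W\ge1$ for $b\ge1$, and $W$ is independent of $b$ for $b\ge2$. Moreover,
$$\partial_bW\ge1-\chi\ge0,\qquad\partial_aW\ge\chi-2(1-\chi),$$
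so one of these two derivatives is at least $\frac14$.

Since $\|\nabla H\|^2\lesssim T$ where $H\le2T$, the chain rule gives $\|\nabla^2\mathcal F\|\lesssim1$. We also have
$$\|\nabla_{\xi,w}\mathcal F\|^2\gtrsim\mathcal F/T,\qquad|\partial_t\mathcal F|\lesssim\|\nabla_\xi\mathcal F\|.\tag{11}$$
The second inequality follows directly from (10). For the first, if $H\le T$ then $\mathcal F=H+w^2/T$ and (10) applies. If $H>T$, then $\|\nabla_{\xi,w}\mathcal F\|\ge\frac18$ and $\mathcal F\le6T$.

**Step 3: the basin.** Let $P(t,y)$ be smooth, with Hessian bounded by an absolute constant. Assume that $P$ is strictly convex in $t$, with minimizer $t^*(y)$, and that
$$\partial_t^2P\asymp1/T\qquad\text{for }|t-t^*(y)|\le T.\tag{12}$$
Set $f=\mathcal F+P$. Its Hessian is bounded by an absolute constant $L_0$. By (11), the only critical point of $f(\cdot,y)$ is
$$x^*(y)=\big(\xi^*(t^*(y)),\,0,\,t^*(y)\big).$$
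It is the global minimizer, and $g(y)=P(t^*(y),y)$.

Let $\|x-x^*(y)\|\le T$. Then $\psi\asymp\mathcal F+(t-t^*)^2/T\lesssim T$. By (11) and (12),
$$|t-t^*|/T\lesssim|\partial_tP|\le|\partial_tf|+|\partial_t\mathcal F|\lesssim\|\nabla_xf\|.$$
Hence $\|\nabla_xf\|^2\gtrsim\psi/T$.

We also have $\|x-x^*\|^2\lesssim T\psi$. This is immediate if $\mathcal F\ge T$. Otherwise $\mathcal F=H+w^2/T$, and the bound follows from (10) and the Lipschitz continuity of $\xi^*$.

Since $\psi/T\lesssim1$ and $\beta\le2\le p$, we conclude that
$$\psi\gtrsim T\,(\|x-x^*\|/T)^p,\qquad\|\nabla_xf\|\gtrsim(\psi/T)^{1/\beta}.$$
Thus (1) holds with $\delta=T$ and $E=c_\beta T$, for a small constant $c_\beta\in(0,1)$. In particular, $\kappa_x=L_0T/c_\beta$. By decreasing $c_\beta$ and using convexity of $P$, we also ensure that, on the whole domain,
$$\psi<E\quad\Longrightarrow\quad H<T\ \text{ and }\ |t-t^*(y)|\le T.\tag{13}$$

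**Step 4: hiding the chain.** Draw the frame uniformly at random, and consider a method making $M\le n/4$ queries. We show that, with probability at least $3/4$, its output satisfies
$$\psi\ge E\qquad\text{or}\qquad t^*(y)\le n/2.\tag{14}$$

Let $H_k\ge H$ be obtained by deleting the terms with $j>k$ from the first sum in the definition of $H$. Let $f_k$ be the corresponding objective. It depends on the frame only through $e_1,\dots,e_k$. We have $f=f_k$ near a point in either of two cases:

- $\xi_j<\frac14$ for all $j\ge k$;
- $\|\xi\|>R_0:=\sqrt n+\sqrt{8T}$, since then $H_k\ge H>2T$ by (10).

Consider the auxiliary run in which query $k$ is answered using $f_k$, and regard the output as query $M+1$. Query $k$ is determined by the random seed and $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n-2$. By Chebyshev's inequality, query $k$ satisfies
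$$\Pr\big(\|\xi\|\le R_0,\ \xi_j\ge\tfrac14\big)\le16R_0^2/(d-n-2).$$
For large $d$, with probability at least $3/4$, none of these at most $n^2$ events occurs. By induction on $k$, the auxiliary run then coincides with the true run.

On this event, suppose the output has $\psi<E$. By (13), $H<T$, so $\|\xi\|\le R_0$ and $\xi_j<\frac14$ for all $j>M$. Each integer $j$ with $M<j\le\min\{t,n\}$ contributes more than $9/64$ to the lower bound for $H$ in (10). There are therefore fewer than $8T$ such integers.

Since $n\ge40T$, this forces $t<M+9T$. By (13), $t^*(y)<n/4+10T\le n/2$, which proves (14). By averaging, some fixed frame has the same property.

**Step 5: the coupling.** The rescaling $f\mapsto af(\cdot/s,\cdot/s)$ preserves $\kappa_x$, $\kappa_y$ and $\Delta/E$, and can match any prescribed $L$ and $\delta$. We may therefore take $L=L_0$, $\delta=T=c_\beta\kappa_x/L_0$ and $\mu=L_0/\kappa_y$. Put
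$$\rho=\tfrac12\log(T/\mu),\qquad m=\sqrt{\Delta/(T\rho)},\qquad A=m^2T,\qquad n=\lfloor mT\rho\rfloor.$$
For large $K_\beta$ we have $T\ge1$, $m\ge1$, $\mu<\frac14$, $\rho\ge41$ and $\rho\asymp\log\kappa$. Thus $n\ge40T$.

With $\tau=me^{t/(mT)}$, define
$$P(t,y)=A\Big[(T+1)\log\frac{T\tau+y}{T+1}-T\log\tau\Big]-\frac\mu2y^2.$$
Direct differentiation gives
$$\partial_tP=mT\,\frac{\tau-y}{T\tau+y},\qquad\partial_t^2P=\frac{(T+1)\tau y}{(T\tau+y)^2},$$
$$\partial_t\partial_yP=-\frac{mT(T+1)\tau}{(T\tau+y)^2},\qquad\partial_y^2P=-\frac{A(T+1)}{(T\tau+y)^2}-\mu.$$
Hence
$$t^*(y)=mT\log(y/m),\qquad g(y)=A\log y-\frac\mu2y^2,\qquad y^*=m\sqrt{T/\mu}=me^\rho.$$

Let $\bar y=2\sqrt T\,y^*$ and $Y=[m/e,\bar y]$. Restrict $t$ to $[-2mT,\ t^*(\bar y)+mT]$. The resulting convex set $X$ contains every basin, and $me^{-2}\le\tau\le e\bar y$ on it. We now check the hypotheses.

- *Smoothness and concavity.* We have $0<\partial_t^2P\le\frac12$, $|\partial_t\partial_yP|\le2m/\tau$ and $\mu\le-\partial_y^2P\le2m^2/\tau^2+\mu$. So **D1** holds.
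- *The basin.* If $|t-t^*|\le T$, then $\tau/y\in[1/e,e]$, which gives (12). So **D2** holds by Step 3.
- *Invariance.* At $y=m/e$ we have $\partial_yf\ge A/(e\bar y)-\mu m/e>0$. At $y=\bar y$ we have $\partial_yf\le2AT/\bar y-\mu\bar y<0$. Each $f(x,\cdot)$ thus has an interior maximizer, and an ascent step with $h\le1/L$ does not pass it. So **D3** holds.

Start at $y_0=m$ and $x_0=x^*(y_0)=0$. Then $g(y^*)-g(y_0)\le A\rho=\Delta$. If $t^*(y)\le n/2$, then $\log(y/m)\le\rho/2$, and
$$g(y^*)-g(y)\ge A\rho/2-A/2>\Delta/5.$$
So (14) gives the stated alternative for every method making at most $n/4$ queries, and
$$n\asymp\sqrt{T\Delta\rho}\asymp_\beta\kappa_x\sqrt{(\Delta/E)\log\kappa}.$$

Finally, $V\ge\psi$ always. Here we also have $V\ge f(x,y^*)-g(y)\ge g(y^*)-g(y)$, because $x^*(y^*)$ is a global minimizer. This proves the last assertion. ∎

### C.3 Proof of Corollary 3

The condition $\varepsilon_0\le\Delta/5$ gives $\Delta/E\ge500\kappa\kappa_y$, so Theorem 2 applies. If $\Delta/E\ge(\kappa\kappa_y)^2\Lambda^4$, the first term in Theorem 1(a) dominates.

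Now let $Y$ be an interval. If $\Delta/E\le\kappa^5$, then $\Lambda\le6\log\kappa$ and Theorem 1(b) gives the bound. If $\Delta/E>\kappa^5$, then $\kappa^2\Lambda^2\lesssim\sqrt{\Delta/E}$ and Theorem 1(a) gives it. ∎

## D Proofs for section 3

### D.1 Proof of Theorem 4

Use $T$ and $\mathcal F$ from Appendix C.2, with $R=\sqrt{6(\Delta-1)}$ and $n=\lfloor R\sqrt T/3\rfloor$. If $\Delta/E$ is large, then $n\ge40T$. Take $\nu=2$ and
$$\ell(x;z)=\mathcal F(x)+\tfrac12(t/\sqrt T-z)^2+\tfrac12(z+R)^2.$$
Then (2) equals $\mathcal F+P$, where
$$P=\tfrac12(t/\sqrt T-y)^2+\tfrac12(y+R)^2-2y^2+\sigma^2-2(\sigma-1)^2.$$
Here $\partial_t^2P=1/T$ and $t^*=\sqrt T\,y$, and the Hessian in $(y,\sigma)$ is $-2I$.

Take $Y=[-2R,2R]\times[\frac12,3]$ and $|t|\le2R\sqrt T+T$. The best response $\big((R-t/\sqrt T)/2,\,2\big)$ is interior. Hence **D1–D3** hold by Step 3.

The dual maximizer is $(R/3,2)$, and the dual gap at the reference measure $(0,1)$ is $R^2/6+1=\Delta$. If $t^*\le n/2$, then $y\le R/6$, and the dual gap is at least $R^2/24>\Delta/5$. Step 4 gives the lower bound $n/4\asymp_\beta\kappa_x\sqrt{\Delta/E}$. ∎

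### D.2 Proof of Theorem 5

We use a multiscale sum in the manner of the Whitney regularized distance [13]. Constants in this proof may depend on $p$ and $\Gamma$.

For $j\ge0$, let $r_j=2^{-j}$ and $\tau_j=r_j^{p/2}$. Let $\Gamma_j$ be a mollification of $\Gamma$ at width $\tau_j$. Then
$$\|\Gamma_j-\Gamma\|,\quad\tau_j\|\Gamma_j'\|,\quad\tau_j^2\|\Gamma_j''\|\ \le\ \eta_jr_j,\qquad\eta_j\to0.$$
A linear rescaling of the first $k$ coordinates changes only constants, so we may assume $\|\Gamma\|\le1$ and $\eta_j\le\frac12$.

Choose a smooth function $\chi$ that vanishes on $[0,1]$, is constant on $[8,\infty)$, and has $\chi'>0$ on $(1,8)$. Choose a smooth unbounded function $\zeta$ that vanishes on $[0,2]$ and has $\zeta'>0$ on $(2,\infty)$. For $x=(\xi,t)$, define
$$H(\xi,t)=\zeta(\|\xi\|)+\sum_{j\ge0}r_j^p\,\chi\big(\|\xi-\Gamma_j(t)\|/r_j\big),\qquad\ell(x;z)=H(\xi,t)+\tfrac12(t-z)^2.$$

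Put $\varrho=\|\xi-\Gamma(t)\|$. The $j$th term vanishes for $\varrho\le r_j/2$. Its derivatives vanish unless $r_j/2\le\varrho\le9r_j$, so at most five terms contribute to a derivative at any point. Its second derivatives are $O(r_j^{p-2}+\eta_j)$, which tends to zero because $p>2$. Hence the series converges in $\mathcal C^2$. The same count gives $|\partial_tH|\lesssim\varrho^{p/2}$, and $H\lesssim\varrho^p$ for bounded $\varrho$.

Every nonzero $\xi$-gradient of a term, including $\zeta$, makes an angle of at most $30^\circ$ with $\xi-\Gamma(t)$. For $0<\varrho\le4$, some $j$ satisfies $2\le\varrho/r_j\le4$, and that term contributes at least a constant times $\varrho^{p-1}$ to the radial derivative. For $\varrho>4$, the term $\zeta$ contributes positively. Thus $\nabla_\xi H\ne0$ whenever $\varrho>0$. For $\varrho\le4$,
$$\|\nabla_\xi H\|\gtrsim\varrho^{p-1},\qquad H\asymp\varrho^p.$$

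The risk is $f=H+\frac12(t-y)^2+\frac12\sigma^2$, so its only critical point is $(\Gamma(y),y)$. In the unit ball around this point, $|t-y|\le|\partial_tf|+O(\varrho^{p/2})$. The gradient is bounded there and $(p-1)\beta=p$, so
$$\psi\lesssim\varrho^p+|\partial_tf|^2\lesssim\|\nabla_xf\|^\beta.$$
The distance to the critical point is $O(\varrho+|t-y|^{2/p})$, so its $p$th power is $O(\psi)$. This proves **D2** with $\delta=1$ and a sufficiently small $C_\beta$.

On a small ball of measures, the drift is below $\delta/4$. With uniqueness of the critical point, this gives C3 of [1]. Conditions C1 and C4 follow from $\mathcal C^2$ regularity and compactness. For large $\nu$, (2) is a strongly concave quadratic in $(y,\sigma)$. Its maximizer tends to $(0,1)$ as $\nu\to\infty$, uniformly for $x$ in a fixed ball, which gives C2. ∎
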